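\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\kdtree}{$k$d-tree}
\newcommand{\knn}{$k$-NN}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}
\title{Batch-Dynamic $k$d-trees with Sublogarithmic Expected Amortized Work
for $O(\log n)$-Bit Points in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BDL-tree of Yesantharao, Wang, Dhulipala, and Shun keeps $n$ points in a
logarithmic number of median \kdtree s. It handles $B$ updates in
$O(B\log^2(n+B))$ amortized work and $O(\log(n+B)\log\log(n+B))$ depth. We
present the packed BDL-tree, which maintains such a forest with less work than
comparison sorting needs. In any fixed dimension, for integer coordinates that
fit in a $w$-bit machine word, a batch takes $O(B\log^{2/3}(n+B)\log w)$
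expected amortized work and $O(\log(n+B))$ expected depth. For $w=O(\log n)$,
this is $O(\log^{2/3}n\log\log n)$ work per update. For real coordinates, a
deterministic version on the same machine takes optimal $O(B\log(n+B))$
amortized work and $O(\log(n+B))$ depth.

The trees cut the axes in cyclic order at exact medians, and deleted points
remain as tombstones until a global rebuild. The forest occupies linear space,
and a query can read any node in constant time. The main step is an algorithm
that merges suitably preprocessed \kdtree s in sublinear work.
\end{abstract}

\section{Introduction}

Range searching and $k$-nearest neighbor (\knn{}) searching in low dimensions
are commonly done with Bentley's \kdtree{}~\cite{bentley}. The tree is hard to
update, because a rotation would disturb the order in which the axes are cut.
Dynamic versions therefore restore balance by rebuilding.

Yesantharao et al.~\cite{bdl} gave a parallel structure of this kind, the
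BDL-tree. It is a forest of static \kdtree s whose capacities are distinct
powers of two. Their main theorem bounds a batch of $B$ updates on $n$ points
by $O(B\log^2(n+B))$ amortized work and $O(\log(n+B)\log\log(n+B))$ depth. One
logarithm in the work counts the rebuilds in which a point takes part, and the
other is the cost per point of a rebuild. There are two obstacles to going
below $\log n$ work per update. Any comparison-based method needs that much,
and so does any method that touches every point in every rebuild.

We get past both obstacles for integer coordinates. Our structure, the
\emph{packed BDL-tree}, is again a forest of exact median \kdtree s with
distinct power-of-two sizes. For fixed dimension and $w$-bit coordinates on a
machine with $w$-bit words, it processes a batch in
\[
O(B\log^{2/3}(n+B)\log w)
\]
expected amortized work and $O(\log(n+B))$ expected depth
(Theorem~\ref{thm:main}). Only the order of the coordinates matters, so this
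covers floating-point numbers too. For real coordinates that can only be
compared, the same design is deterministic and takes $O(B\log(n+B))$ amortized
work, which is optimal, and $O(\log(n+B))$ depth. The bounds of~\cite{bdl} thus
improve even without the integer assumption.

The method is as follows. A point is copied only once in every
$L\approx\log^{1/3}n$ rebuilds. In the other rebuilds it is represented by a
name and by substitute coordinates, called labels, of $O(L)$ bits each. One word
operation then handles about $L^2$ points. Such short labels can order only
$2^{O(L)}$ points. We must therefore decide which points share a label space
before we know which of them future rebuilds will compare. This is possible
because almost every small cell of one \kdtree{} lies inside a single large cell
of any other, whatever the two point sets are. The trees that already exist thus
predict almost all comparisons near the bottom of a merged tree. We find the top
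of the merged tree by range counting, which reads few points.

The result is asymptotic. Its constants grow quickly with the dimension, and we
report no experiments. It needs the cyclic order of axes used by the
construction algorithm of~\cite{bdl}. Unlike~\cite{bdl}, we purge deleted points
globally rather than tree by tree, and we do not use a cache-oblivious layout.

\section{Related Work}

The logarithmic method of Bentley and Saxe~\cite{bs} and the partial rebuilding
of Overmars and van Leeuwen~\cite{ovl} both update \kdtree s in $O(\log^2n)$
amortized time. The former underlies the Bkd-tree of Procopiuc et
al.~\cite{bkd} and the BDL-tree. The latter underlies the Pkd-tree of Men et
al.~\cite{pkd}, a single weight-balanced tree with $O(\log^2n)$ amortized work
per update, polylogarithmic span, and good cache complexity. A recent study of
parallel spatial indexes~\cite{psi} quotes the same work bound for \kdtree s.
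Van der Hoog et al.~\cite{presort} build a planar \kdtree{} from presorted
points in $O(n\sqrt{\log n})$ expected time. Combined with the logarithmic
method, this gives sequential insertions in the plane in $O(\log^{3/2}n)$
expected amortized time.

Logarithmic update bounds are known for indexes that partition the points
differently. Divided $k$-d trees~\cite{divided} and O-trees~\cite{otree} give up
the cyclic order of cuts. The zd-tree~\cite{zd}, under assumptions on the data,
and the SPaC-tree~\cite{psi} follow space-filling curves. Our subject is the
cost of maintaining median \kdtree s themselves.

We borrow several ideas. Building many levels at once from a grid of counts is
due to Agarwal et al.~\cite{aapv}, and bracketing a median to discard most
candidates is the idea behind Floyd and Rivest's selection
algorithm~\cite{fr}. Our labels combine list labeling~\cite{ikr,ds} with
Willard's tries~\cite{willard}. Scanning packed short records to save a
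fractional power of $\log n$ follows Chan and P\u{a}tra\c{s}cu~\cite{cp}.
Closest in technique are the range reporting structures with sublogarithmic
updates of Mortensen~\cite{mortensen}, Wilkinson~\cite{wilkinson}, and Chan and
Tsakalidis~\cite{ct}. From this line of work we take the idea of giving small
subproblems short labels and processing label changes in packed form. For
\kdtree s the additional difficulty is that the small subproblems are regrouped
in every merge. Our contribution is the treatment of this in
Sections~\ref{sec:labels}--\ref{sec:batch}. Section~\ref{sec:single} supplies
supporting tools, with proofs.

\section{Preliminaries}

\subsection{\kdtree{}}
The dimension $d\ge2$ is constant, and logarithms are binary. Ties are broken by
serial numbers assigned at insertion, so we may treat the coordinates on each
axis as distinct reals. A \emph{box} $C$ is a product of intervals
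$I_a(C)=(\mathrm{lo}_a(C),\hi_a(C)]$, one for each axis $a$. Infinite bounds are
allowed, and an interval always contains its upper bound.

The \emph{median tree} of $2^j$ points is a complete binary tree of height $j$
with one point per leaf. Every node has a box, its \emph{cell}, and the root's
cell is the whole space. A node at depth $i$ is cut on axis $a=1+(i\bmod d)$ at
the lower median $c$ of its points. Its children receive the parts $x_a\le c$
and $x_a>c$. The tree is \emph{explicit} if each node stores its cut and cell,
and the points are in an array in leaf order.

An axis-orthogonal hyperplane meets at most $2^{i-\lfloor i/d\rfloor}$ of the
cells $i$ levels below a node. In an explicit subtree of height $\ell$, the usual
recursion therefore counts the points in a box in $O(2^{\ell-\ell/d})$
work~\cite{lw} and $O(\ell)$ depth. A second pass lists them with $O(1)$ further
work per point.

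\subsection{Logarithmic Method}
A forest that stores $F$ points has a median tree of $2^j$ points in
\emph{slot} $j$ exactly when bit $j$ of $F$ is one. A stored point is either
live or a \emph{tombstone}, and medians refer to all stored points. A batch
consists of insertions only or deletions only. Amortized bounds are over any
sequence of batches starting from the empty set, with $n$ denoting the number of
live points before the batch.

\subsection{Computational Model}
We use the work-depth model~\cite{jaja} with nested parallel loops and
concurrent reads and writes. Starting a loop costs constant depth. Words have
$w=\Omega(\log(n+B))$ bits and support the standard operations, including
multiplication. Space bounds refer to what is kept between batches.

Time is divided into \emph{epochs} by global rebuilds. In one epoch fewer than
$N=2^\lambda$ points are stored, where $N=\Theta(n)$. We may assume that
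$w\ge\lambda$ and that $\lambda$ exceeds a constant depending on $d$, since a
forest of constant size can be rebuilt directly. Put
\[
L=\lceil\lambda^{1/3}\rceil,\quad \alpha=3L,\quad \beta=28d^3L,\quad
\gamma=3d\beta .
\]
An epoch runs in \emph{integer mode} if coordinates are $w$-bit integers and
$\log w\le L$, and in \emph{comparison mode} otherwise. Let $X=\log w$ in integer
mode and $X=L$ in comparison mode. Our goal is $O(L^2X)$ work per update.

\subsubsection{Parallel Primitives}
Besides linear-work, logarithmic-depth prefix sums and merging~\cite{jaja}, we
use the following.

\textbf{Deterministic sorting.} Sorting $q$ keys by comparisons takes
$O(q\log q)$ work and $O(\log q)$ depth~\cite{cole}. Integers less than $U$ that
fit in $O(1)$ words can be sorted in $O(q\sqrt{\log q})$ work and $O(\log q)$
depth, with $O(qU^\varepsilon)$ scratch space for any fixed
$\varepsilon>0$~\cite{hs}. We use this only with $U=N^{O(1)}$.

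\textbf{Dictionaries.} Hashing supports $q$ insertions, deletions, or lookups
among $O(N)$ keys in $O(q)$ expected amortized work and $O(\log^*N)$ expected
depth~\cite{gmv}. Parallel 2--3 trees do so deterministically in $O(q\lambda)$
work and $O(\lambda)$ depth~\cite{pvw}. Both use linear space.

\textbf{Tries} (integer mode). An $x$-fast trie~\cite{willard} keeps $O(w)$-bit
keys in a sorted linked list. It hashes each of their prefixes to the least and
greatest key with that prefix. A predecessor is found by binary search on the
prefix length, with $O(\log w)$ lookups. Inserting a sorted batch takes $O(w)$
dictionary operations per key, as the first and last new key with each prefix
update that prefix. Batches of either kind have expected depth $O(\lambda)$.

\textbf{Word sorting} (integer mode). We can sort $q=O(N)$ keys of $O(w)$ bits
in $O(q\log w)$ expected work and $O(\lambda)$ expected depth. If $q\le w$, use
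comparisons. Otherwise make the keys distinct, sample each with probability
$1/w$, sort the sample by comparisons, and build its trie. This takes $O(q)$
expected work. Find each key's rank in the sample using the trie, and group the
keys by that rank in $O(q)$ expected work and $O(\log q)$ expected
depth~\cite{rr}. Sort each group by comparisons. The group of a given key has
expected size $O(w)$, so the bound follows by concavity of the logarithm.

Calls to a randomized primitive in the same step of an algorithm are combined
into one call, by prefixing each key with an identifier of its caller.

\textbf{Label trees.} Consider a set that grows to at most $s$ keys by sorted
batches. Keep it at the leaves of a binary search tree, and push each batch down
by binary searches. On each path, rebuild with perfect balance at the first node
that is a leaf or would have over $3/4$ of its keys in one child. A node built
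with $t$ keys triggers a rebuild only after receiving more than $t/3$ new keys.
The height and the amortized work per key are thus $O(\log s)$, and a batch has
depth $O(\log^2s)$. The path to a key, padded with zeros, is an order-preserving
\emph{label} of $O(\log s)$ bits. Labels change only in rebuilt subtrees, so
there are $O(\log s)$ amortized changes per key.

\textbf{Packed arrays.} Our short items have $O(L)$ bits. Let
$\kappa=\Theta(L^2)$ be a power of two such that $\kappa$ items fit in
$\lambda/4$ bits. A packed array holds $\kappa$ items per word, and its length is
always $q\le2^{O(L)}$. At the start of an epoch we tabulate the few functions we
need of two such words and $O(L)$ further bits. There are $N^{1/2+o(1)}$ entries,
each computable in $O(\kappa\log^2\kappa)=O(\lambda)$ time.

Concatenating $t$ partly filled words takes $O(t)$ work and $O(\log t)$ depth. A
prefix sum gives the offsets, and a segmented sum of the shifted pieces gives the
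output words. With the tables, we can then map, zip, filter, or stably partition
packed arrays in $O(1+q/L^2)$ work and $O(L)$ depth. A filter may look at an item
and its successor. Using $O(L)$ partitions, we can sort stably in $O(L+q/L)$ work
and $O(L^2)$ depth.

\section{Packed BDL-tree}

The trees in slots below $\gamma$ are explicit, and we call them \emph{small}.
The other slots form \emph{tiers}. For each multiple $h\ge\gamma$ of $L$, tier
$h$ consists of slots $h,\dots,h+L-1$. Its points are kept in at most $2^L$
disjoint explicit median trees of $2^h$ points each, called \emph{anchors}. The
tree in slot $j$ of the tier is the median tree of the union of $2^{j-h}$
anchors. It is stored in $o(2^j)$ words and refers to the anchors for
coordinates.

We use subtrees of three sizes. An \emph{atom} is a subtree of an anchor with
$2^\alpha$ points. A \emph{block} is a subtree of a merged tree with $2^\beta$
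points. A \emph{district} is a subtree of an anchor with $2^\gamma$ points. We use
the same words for their cells. When merging $m$ points, we call a quantity
\emph{negligible} if it is at most $m\lambda^{O(1)}2^{-L}$. A negligible
quantity is $O(m/\lambda)$.

\subsection{Single-Tree Parallel Algorithms}\label{sec:single}

\subsubsection{Nesting of Cells}
We will need most atoms to lie inside blocks, and most blocks to lie inside
districts. Both facts come from the next lemma.

\begin{lemma}\label{lem:nest}
There is $\Lambda=\lambda^{O(1)}$ with the following property. Let $T,T'$ be any
two median trees, and let $j\le i\le\lambda$. At most
$2^i(1+\Lambda2^{-(i-j)/d})$ pairs consisting of a depth-$i$ cell of $T$ and a
depth-$j$ cell of $T'$ intersect. Hence, if $T'$ has height at least $j$, all but
a $\Lambda2^{-(i-j)/d}$ fraction of the former cells lie inside one of the
latter.
\end{lemma}
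\begin{proof}
For now allow any depths $i,j\le\lambda$ that occur in the two trees. For a set
$S$ of axes, say that a pair $(C,C')$ has type $S$ if $\hi_a(C)\in I_a(C')$ for
$a\in S$ and $\hi_a(C')\in I_a(C)$ for $a\notin S$. Every intersecting pair has
at least one type. Let $M_S(i,j)$ count the pairs of type $S$. Let $i_a$ be the
number of the first $i$ levels that cut axis $a$, so that $|i_a-i/d|<1$, and
define $j_a$ likewise. Put
\[
f_S(i,j)=M_S(i,j)\Big/\Big(\prod_{a\in S}2^{i_a}\prod_{a\notin S}2^{j_a}\Big).
\]
If $S$ is empty or contains all axes, then $f_S=1$, because an upper corner of a
cell lies in exactly one cell of the other tree. If $i=0$, type $S$ says that the
path to $C'$ turns right at every cut on an axis in $S$, so $f_S=1$ again. The
case $j=0$ is symmetric.

Otherwise, let $a$ be the axis cut at depth $i-1$ of $T$. If $a\notin S$, a pair
of type $S$ passes that type to exactly one child of $C$, and no other pairs of
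type $S$ arise. So $M_S(i,j)=M_S(i-1,j)$. Suppose that $a\in S$. A right child has
type $S$ with $C'$ exactly when its parent does. If a left child has type $S$,
then its parent meets $C'$ on axis $a$, and so has type $S$ or $S\setminus\{a\}$.
Thus
\[
M_S(i,j)\le2M_S(i-1,j)+M_{S\setminus\{a\}}(i-1,j).
\]
Write $s=|S|$, $f_s=\max_{|S'|=s}f_{S'}$, and $\rho=2^{(j-i)/d}$. Since
$2^{j_a-i_a}\le4\rho$, both cases give the first inequality below. Exchanging the
trees gives the second.
\begin{align*}
f_S(i,j)&\le f_s(i-1,j)+4\rho\,f_{s-1}(i-1,j),\\
f_S(i,j)&\le f_s(i,j-1)+4\rho^{-1}f_{s+1}(i,j-1).
\end{align*}
Let $A_s=(4\lambda)^{s(d-s)}$. Then
\[
\min\{4\rho A_{s-1},4\rho^{-1}A_{s+1}\}\le4\sqrt{A_{s-1}A_{s+1}}=A_s/\lambda .
\]
Using the better inequality at each step, induction on $i+j$ gives
$f_s(i,j)\le(1+1/\lambda)^{i+j}A_s\le e^2A_s$.

Now let $i\ge j$. The type containing all axes contributes exactly $2^i$ pairs.
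For every other type, the denominator of $f_S$ is at most $2^d2^{i-(i-j)/d}$. This
proves the first claim with $\Lambda=4^de^2(4\lambda)^{d^2}$. The second follows
because each depth-$i$ cell is in at least one intersecting pair, and is in at
least two unless it lies inside a depth-$j$ cell.
\end{proof}

\subsubsection{Parallel Construction}
To keep the depth low we compute many levels together. A \emph{cutting problem} of
height $g$ consists of a point set $Q$, a first axis, and a target $t_v\ge1$ for
each internal node $v$ of a complete binary tree of height $g$. Its solution takes
the axes cyclically and cuts the cell $R_v$ of $v$ at the $t_v$-th smallest point
of $Q\cap R_v$. Only solvable problems will occur.

A \emph{$\Delta$-grid} of size $G$ has at most $G$ sorted values per axis,
including $\pm\infty$. Each slab $(c,c']$ between consecutive values must hold at
most $\Delta$ points of $Q$. A \emph{grid box} has grid values as its bounds, and
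is \emph{elementary} if these are consecutive on every axis. The grid's
\emph{table} lists $\#Z=|Q\cap Z|$ for every grid box $Z$.

\begin{lemma}\label{lem:prune}
Given the table, $O(2^gG^d)$ work and $O(g+\log G)$ depth suffice to mark some
elementary boxes and compute new targets with the following property. The set $K$
of points in marked boxes has size at most $4^g\Delta$, and the problem on $K$
with the new targets has the same solution.
\end{lemma}
\begin{proof}
Going down the tree, we compute grid boxes $J_v\subseteq R_v\subseteq O_v$, where
$J_v$ may be empty. At the root both are the whole space. Let
$e_v=\#O_v-\#J_v$. Superscripts will restrict a box on the axis $a$ of $v$.

Let $c^-$ be the largest grid value with $\#O_v^{\le c^-}<t_v$. Let $c^+$ be the
smallest with $\#J_v^{\le c^+}\ge t_v$, or $+\infty$ if there is none. Testing all
values in parallel finds both in constant depth. The true cut lies in
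$(c^-,c^+]$. Give the left child the boxes $J_v^{\le c^-}$ and $O_v^{\le c^+}$,
and the right child $J_v^{>c^+}$ and $O_v^{>c^-}$. Mark the elementary boxes in
$K_v=O_v\cap\{c^-<x_a\le c^+\}$.

The choice of $c^\pm$ gives $\#O_v^{\le c^-}\ge t_v-\Delta$ and
$\#J_v^{\le c^+}\le t_v+\Delta$. So $\#K_v\le e_v+2\Delta$. For a child $u$ we have
$O_u\setminus J_u\subseteq(O_v\setminus J_v)\cup K_v$, and hence
$e_u\le2e_v+2\Delta$. It follows that $e_v+2\Delta\le2^{i+1}\Delta$ at depth $i$,
and $|K|\le\sum_{i<g}2^{2i+1}\Delta\le4^g\Delta$.

By induction down the tree, a point of $Q\setminus K$ lies in $R_u$ exactly when
it lies in $J_u$. For the left child $u$ of $v$, subtract from $t_v$ the counts of
the unmarked elementary boxes in $J_u$. The new target equals $|K\cap R_u|$. The
point defining the cut of $v$ is in $K_v$, and it is the largest point of
$K\cap R_u$ on axis $a$. So the new targets produce the same cuts.
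\end{proof}

\begin{lemma}\label{lem:build}
Let $q$ points be given with their ranks on each axis.
(i) A cutting problem on them of height $g\ge2$, where $q\le2^{O(g)}$, can be
solved in $O(q\sqrt{\log q}+2^{9dg})$ work and $O(g)$ depth.
(ii) If $q$ is a power of two, their explicit median tree can be built in
$O(q\sqrt{\log q})$ work and $O(\log q)$ depth.
\end{lemma}
\begin{proof}
(i) Take every $\Delta$-th coordinate as a grid value, where
$\Delta=\lceil q/8^g\rceil$. Count the points in each elementary box by integer
sorting. Fill the table by summing over elementary boxes, in
$O(G^{3d})=O(2^{9dg})$ work. If $\Delta=1$, every coordinate is a grid value, and we
read the cuts from the table in constant depth per level. Otherwise
Lemma~\ref{lem:prune} leaves at most $q/2^{g-1}$ points, which we rank again. After
$O(1)$ such rounds we have $\Delta=1$.

(ii) Let $g=\lfloor\log q/(9d)\rfloor$. If $g<2$, then $q=O(1)$. Otherwise find the
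top $g$ levels by (i). Form the grid of all their cuts, and tabulate the depth-$g$
cell containing each elementary box. With $O(1)$ integer sorts we locate the points
in this grid, group them by cell, and rank them within each cell. Then recurse on
the cells in parallel. The logarithm of the problem size falls by a constant
factor per round, so both costs are geometric sums.
\end{proof}

To build a tree \emph{from scratch}, we sort to obtain ranks and apply (ii). This
costs $O(\log q)$ work per point with comparisons, or $O(\log w+\sqrt\lambda)$
expected work per point with word sorting.

\subsubsection{Upper Levels of a Union}
When the points come in anchors, range queries can supply the table, and most
points are never read.

\begin{lemma}\label{lem:top}
Given $2^{j-h}\le2^L$ anchors of tier $h$, the top $j-\beta$ levels of the median
tree of their $m=2^j$ points can be found deterministically with negligible work
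and $O(\lambda)$ depth.
\end{lemma}
\begin{proof}
We work downward in stages. Consider a cell $R$ of the new tree at depth $i$, with
$\ell=j-i>\beta$, and let $Q$ be its $2^\ell$ points. We carry along the list of
its \emph{partners}, which are the depth-$i$ anchor nodes whose cells meet $R$.
Their heights are between $\ell-L$ and $\ell$. Let $\omega(R)$ be their number.
Lemma~\ref{lem:nest}, applied to each anchor, gives
\begin{equation}\label{eq:omega}
\textstyle\sum_{R\text{ at depth }i}\omega(R)\le(1+\Lambda)2^{L+i}.
\end{equation}
Put $g=\lfloor\ell/(14d^3)\rfloor$. Then $g\ge2L$ and $\ell=O(g)$.

If $\omega(R)>2^g$, list $Q$ by querying the partners, and finish the subtree of
$R$ from scratch with comparisons. This takes
$O(\omega(R)2^{\ell-\ell/d}+\ell2^\ell)$ work and $O(\lambda)$ depth. By
\eqref{eq:omega}, the total over such cells at depth $i$ is
$O(m\lambda\Lambda2^{L-g})$, which is negligible.

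If $\omega(R)\le2^g$, we compute the next $g$ levels, which form a cutting problem
on $Q$. As grid values take the cuts in the top $5dg$ levels of every partner, so
$G=O(2^{6dg})$. Within these levels, all points in one slab of axis $a$ go the same
way at every cut on axis $a$, and each path has $5g$ such cuts. A slab therefore has
at most $2^{\ell-5g}$ points from each partner. We may take $\Delta=2^{\ell-4g}$.

Fill the table by counting the points of $Z\cap R$ in every partner, for every grid
box $Z$. Since $\ell/d\ge14d^2g$, the work is
\[
O(2^{12d^2g}\cdot2^g\cdot2^{\ell-\ell/d})=O(2^{\ell-g}).
\]
Apply Lemma~\ref{lem:prune}, and list the at most $2^{\ell-2g}$ points of $K$ by
querying the marked boxes. Rank them by comparisons and apply
Lemma~\ref{lem:build}(i). Finally, find the partners of each of the $2^g$ new cells
among the at most $4^g$ nodes that lie $g$ levels below the old partners. Altogether
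$R$ costs $O(2^{\ell-g})$ work and $O(g)$ depth. The total over depth $i$ is
$O(m2^{-g})$, which is negligible.

We stop once $\ell\le\beta$ and discard any surplus levels. There are at most
$\lambda$ stages. Along a path the values of $g$ sum to at most $\lambda$, and the
first case occurs at most once.
\end{proof}

\subsection{Short Labels}\label{sec:labels}

Before an anchor can be merged, it must be \emph{registered} with its tier.
Registration gives its points short labels, and several anchors may be registered
together. Anchors leave a tier only when the whole tier is discarded. So a tier
sees at most $2^L$ registrations in its lifetime.

\subsubsection{Choosing the Label Spaces}
Fix one point of each atom as its representative. Two atoms of a tier are in the
same \emph{class} if, for every anchor now in the tier, their representatives lie
in the same district of that anchor. The atoms that one anchor contributes to a
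class belong to a single district of that anchor. Hence a class has at most
$2^{\gamma+L}$ points.

Classes may split at every registration, and we cannot afford to rebuild them each
time. Instead we partition the atoms into \emph{containers}, each of which is a
union of classes. A registration recomputes the classes. The old atoms of a new
class were in one class before, so they are in one container. The new atoms of the
class join that container. A class without old atoms becomes a new container. If a
container would grow to more than twice its size at creation, we discard it and make
each of its classes a new container. Every container thus has at most
$2^{\gamma+L+1}$ points. Within a container, a point is named by the index of its
atom and its offset in the atom, which takes $O(L)$ bits.

\subsubsection{Labeling a Container}
Let $W=w$ in integer mode and $W=\lambda$ in comparison mode. Then
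$\lambda\le W\le2^L$ and $\log W\le X$. For each container and axis, we divide the
points into consecutive \emph{chunks} of at most $2W$ points, starting with one
empty chunk. Each chunk has a label tree for its points and a packed list of their
names. The values separating the chunks are kept in another label tree, and in
integer mode also in a trie. A point's label is the pair formed by the label of its
chunk and its label within the chunk. It has $O(L)$ bits, and within a container
labels compare as coordinates do.

To insert points into a container, sort them and find their chunks. Integer mode
uses word sorting and the trie. Comparison mode uses comparison sorting within the
container and a search in the label tree of separators. A chunk that would exceed
$2W$ points is merged with its new points and cut into chunks of between $W/2$ and
$W$ points. The other chunks insert their new points into their label trees.

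\subsubsection{Delivering the Labels}
Label changes are too numerous to be written out one at a time. Each atom therefore
has $2d+1$ packed \emph{logs}: one for each part of each label, and one for the bit
that says whether a point is live. An entry is a pair (offset, value), and the last
entry for an offset is the valid one.

After its insertions, a container produces one entry for each new or changed value,
tagged with the index of the atom. When the label of a chunk changes, these entries
are produced a word at a time from the chunk's list of names. The container
concatenates its entries, sorts them by atom in packed form, splits the result by
binary searches, and appends the pieces to the logs.

To \emph{compact} a log, sort it stably by offset and keep the last entry of each
run. This yields the $2^\alpha$ current values in order. We compact a log whenever
it exceeds $2^{\alpha+1}$ entries. At any time we can thus compact and zip the logs
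of an atom in $O(2^\alpha/L)$ work and $O(L^2)$ depth. The result is a packed array
with one \emph{record} per point, holding its offset, its $d$ labels, and its live
bit.

\begin{lemma}\label{lem:reg}
Over the lifetime of a tier, registrations take $O(X)$ work per point, and each has
depth $O(\lambda)$. These bounds are expected in integer mode and deterministic in
comparison mode. The space is linear in the number of points.
\end{lemma}
\begin{proof}
To compute the classes, locate each representative in every anchor, intersect the
districts found, and sort the atoms by the resulting boxes. Two atoms get the same
box exactly when they are in the same class. This takes $O(2^L\lambda)$ work per
atom and $O(\lambda)$ depth. Over $2^L$ registrations, an atom pays
$O(4^L\lambda)=O(2^\alpha)$. This also covers the $O(L)$ overhead per atom in each
delivery, and the $O(W)$ cost of setting up a container.

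When a container is discarded, more than half of its points have joined it since
its creation. A point joins an existing container only at its own registration. So
there are $O(1)$ container insertions per registered point in total.

Sorting and finding the chunk cost $O(X)$ per insertion, since a container has
$2^{O(L)}$ points. The chunk's label tree costs $O(\log W)$ amortized work and label
changes. Cutting a chunk takes linear work, and more than half of its points are new
since its creation. There is $O(1/W)$ amortized new separator per insertion. Each
costs $O(W)$ work in the trie, and $O(L)$ amortized work and label changes in the
tree of separators. Each of these changes produces $O(W)$ entries in $O(W/L^2)$
work.

One insertion therefore accounts for $O(X)$ work and $O(L)$ entries. Sorting an
entry and later compacting it cost $O(1/L)$ amortized work, which adds $O(1)$ per
insertion. Label trees and packed sorts have depth $O(L^2)$, and the other steps
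have depth $O(\lambda)$. For the space bound, a container of $s\ge2^\alpha$ points
has $O(s/W)$ separators, each using $O(W)$ words.
\end{proof}

\subsection{Parallel Merging}

\begin{algorithm}[t]
\caption{Packed Merge}\label{alg:merge}
\textbf{Input}: $2^{j-h}\le2^L$ registered anchors of tier $h$\\
\textbf{Output}: The median tree of their $m=2^j$ points
\begin{algorithmic}[1]
\State Compute the levels above the blocks by Lemma~\ref{lem:top}.
\State Send the cell of each atom down these levels. If it lies inside a block,
store that block with the atom. Otherwise call the atom \emph{broken}, and find and
store the block of each of its points.
\State Sort the unbroken atoms and the points of broken atoms by block and atom.
List the atoms that contribute to each block.
\State Obtain the records of every atom. For each block, concatenate the records of
its points, adding to each the index of its atom in the block's list.
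\State Call a block \emph{mixed} if its atoms are not all in one container. In each
mixed block, sort the actual coordinates by comparisons and replace the labels by
ranks.
\State Build the subtree of each block from its packed records.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:merge} merges anchors. Line 4 copies unbroken atoms a word at a
time, and extracts the records of broken atoms one by one. At most $2^\beta$ atoms
contribute to a block, so records still have $O(L)$ bits. After line 5, the labels
in every block compare as the coordinates do.

On line 6, we make $d$ copies of the block's array and sort one by each axis. At a
node, we read the median from the copy for the current axis, stably partition all
$d$ copies around it, and recurse on both halves. The recursion stops at $\kappa$
records. One table lookup puts these in leaf order, and the resulting word, called a
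\emph{twig}, represents the rest of the subtree. The nodes above the twigs are
stored individually.

A node is \emph{readable} if we can obtain the following in constant time: its
children and cut, or its point and live bit if it is a leaf; the bounding box of its
stored points; and its \emph{shortcut}. The shortcut is the lowest node of its
subtree that contains all its live points, or null if it has none. Shortcuts let a
query skip the nodes that the deletion algorithm of~\cite{bdl} splices out.

\begin{theorem}\label{thm:merge}
Given registered anchors of one tier with $m=2^j$ points in total,
Algorithm~\ref{alg:merge} deterministically produces their median tree, with all
nodes readable, in $O(m/L)$ work and $O(\lambda)$ depth.
\end{theorem}
\begin{proof}
Atoms have depth $h-\alpha$ and blocks have depth $j-\beta$. The difference is at
least $\beta-\alpha-L\ge dL$. By Lemma~\ref{lem:nest}, broken atoms hold at most
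$m\Lambda2^{-L}$ points, which is negligible. The number $m/2^\alpha$ of atoms is
negligible too. Lines 2 and 3 spend $O(\lambda)$ work on each of these objects, so
lines 1--3 take negligible work.

Next we bound the mixed blocks. Say that an atom or block \emph{straddles} if, for
some anchor of the tier, it does not lie inside one district. Suppose that neither a
block nor any atom contributing to it straddles. Each of those atoms shares a point
with the block, so in every anchor it lies in the same district as the block. The
atoms are then in one class, and hence in one container. So a mixed block either
straddles or contains a point of a straddling atom.

Districts have depth $h-\gamma$, and both atoms and blocks are deeper by at least
$\gamma-\beta\ge2d\beta$. Apply Lemma~\ref{lem:nest} against each of the at most
$2^L$ anchors. At most a $\Lambda2^{L-2\beta}$ fraction of the blocks straddle, and
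the same holds for the atoms of each anchor. There are therefore at most
$2m\Lambda2^{L-2\beta}$ mixed blocks. They hold at most $2m\Lambda2^{L-\beta}$
points, which is negligible, and so is the work of line 5.

Line 4 takes $O(m/L)$ work. Line 6 takes $O(m/L)$ work for the sorts, and $O(m/L^2)$
for each of the $O(L)$ levels. Its depth is $O(L^2)$, and every other line has depth
$O(\lambda)$. Line 1 finds exact medians, and line 6 does so because the labels
preserve order.

It remains to make the nodes readable. A node in a twig is identified by the twig
and an index. The twig keeps its copy of the labels, regardless of later
registrations. Table lookups therefore give the node's shortcut and the records that
define its cut and bounding box. A record leads to its point through the block's
list of atoms. For the $O(m/\kappa)$ nodes above the twigs, we compute bounding boxes
and shortcuts bottom-up. A stored shortcut stops at the root of a block if it starts
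above the blocks, and otherwise at the root of a twig. A true shortcut is obtained
in at most three steps.
\end{proof}

Reading all its nodes turns a merged tree into an explicit one in $O(m)$ work and
$O(\lambda)$ depth. We call this \emph{unpacking}.

\subsection{Batch-Dynamic Parallel Algorithms}\label{sec:batch}

The live points are kept in a dictionary, which uses hashing in integer mode and a
2--3 tree in comparison mode. With this dictionary and one sort, we first remove
duplicate and ineffective updates from a batch. Each point records its position in
its small tree or anchor, and we update this whenever it enters a new one.

\subsubsection{Parallel Insertion}

\begin{algorithm}[t]
\caption{Packed BDL-tree Batch Insertion}\label{alg:insert}
\textbf{Input}: $B\ge1$ new points, and a forest storing $F$ points
\begin{algorithmic}[1]
\State Let $j$ be the highest bit in which $F$ and $F+B$ differ. Assign all old
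points below slot $j$ to slot $j$, and fill it up with new points. Assign the other
new points to lower slots according to the bits of $F+B$.
\State If $j<\gamma$, build these trees from scratch and stop. Otherwise let $h$ be
the tier of slot $j$.
\State If there are old points below slot $h$, \emph{carry} them, with enough new
points of slot $j$, into one anchor of size $2^h$. Discard the tiers below $h$ and
the small trees.
\State Build from scratch the new small trees, and anchors for all remaining new
points in their assigned tiers.
\State Register all new anchors.
\State For slot $j$ and each occupied slot in $[\gamma,j)$, in parallel, apply
Algorithm~\ref{alg:merge} to the anchors of that slot.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:insert} performs a binary addition. Only the carry on line 3
needs explanation. If $h=\gamma$, we build the new anchor from scratch. For larger
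$h$ this would be too expensive, so we use tier $h-L$. Fewer than $2^{h-L}$ old
points lie below that tier. From them and the new points, we build from scratch as
many anchors as are needed to give the tier exactly $2^L$. We register these, merge
all $2^L$ anchors, and unpack the result.

At most one of the anchors built for this purpose contains old points, and it costs
$O(\lambda2^{h-L})=O(2^h)$ work. Apart from registrations and anchors made only of
new points, the carry therefore costs $O(2^h)$ work. It involves one merge, however
many tiers it empties.

\subsubsection{Parallel Deletion}
A deleted point leaves the dictionary and becomes a tombstone. Suppose that it is in
an anchor. We append its new live bit to its atom's log. Line 2 of the last merge
stored its block, either with the atom or with the point. We descend from the root of
that block to its twig in $O(L)$ steps, marking the path. We then clear its live bit
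in the twig. Sorting groups the deletions by atom and by twig, and the at most
$\kappa$ deletions in a twig are applied sequentially.

A recursion over the marked nodes then recomputes their shortcuts bottom-up.
Shortcuts above the blocks change only when a block loses its last live point. We
mark and repair the path to each such block in the same way. This costs $O(\lambda)$
work once per block, which adds a negligible amount to the merge that created it.
Small trees have height $O(L)$ and are handled like blocks. Including sorting and
dictionary operations, a batch of deletions costs $O(L^2X)$ work per point and has
depth $O(\lambda)$.

Tombstones are removed between epochs. An epoch that begins with $n_0$ live points
takes $N$ to be the least power of two greater than $2n_0$. It builds the lookup
tables and inserts its points into an empty forest as one batch. It ends at the first
batch that would bring its number of updates above $n_0/2$. We apply that batch by
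sorting it together with the live points, using the mode appropriate to size $n+B$,
and start a new epoch on the result.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, and assume words of $w=\Omega(\log(n+B))$ bits. The packed BDL-tree
keeps $n$ live points and at most $n$ tombstones in median trees of distinct
power-of-two sizes. It uses $O(n)$ words, and all nodes are readable. A batch of $B$
insertions or deletions has the following cost.
\begin{enumerate}
\item[(a)] For $w$-bit integer coordinates, it takes
$O(B\log^{2/3}(n+B)\log w)$ expected amortized work and $O(\log(n+B))$ expected
depth.
\item[(b)] For real coordinates accessed by comparisons, it deterministically takes
$O(B\log(n+B))$ amortized work and $O(\log(n+B))$ depth.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that an entire epoch costs $O(NL^2X)$ work. During the epoch $F$ never
decreases and stays below $N$. Slot $j$ is built only when $\lfloor F/2^j\rfloor$
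increases, and so at most $N/2^j$ times. Likewise there are at most $N/2^h$ carries
into tier $h$. There are at most $\lambda/L\le L^2$ tiers. The costs are as follows.
\begin{itemize}
\item Small trees, built with comparisons, cost
$\sum_{j<\gamma}(N/2^j)\,O((j+1)2^j)=O(NL^2)$.
\item By Theorem~\ref{thm:merge}, the merges on line 6 cost
$\sum_{j<\lambda}(N/2^j)\,O(2^j/L)=O(NL^2)$.
\item Carries cost $O(NL)$ for tier $\gamma$ and $O(N)$ for each other tier, apart
from the next two items.
\item Points never move to a lower tier, so each is registered at most once per
tier. By Lemma~\ref{lem:reg}, this costs $O(NL^2X)$.
\item Each point is in at most one anchor built only of new points. This costs
$O(\log w+\sqrt\lambda)$ per point in integer mode and $O(\lambda)$ in comparison
mode. Both are $O(L^2X)$.
\item Deletions and the filtering of batches cost $O(L^2X)$ per update, and the
tables cost $O(N)$.
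\end{itemize}
Scanning bits $0,\dots,j$ on line 1 is dominated by the bound for building slot $j$.
Discarding a structure costs no more than creating it.

Let $\tau(s)=\log^{2/3}s\cdot\log w$ in case (a) and $\tau(s)=\log s$ in case (b).
Then $L^2X=O(\tau(N))$. In case (a) this holds in both modes, since comparison mode
is used only when $L<\log w$. Consider the batch that ends an epoch. Applying it and
running the whole next epoch cost $O((n+B)\tau(n+B))$, and $n\le3n_0/2$. If
$B\ge n_0/4$, charge this cost to the batch. Otherwise the ending epoch had at least
$n_0/4$ earlier updates, each made when the size was $\Theta(n_0)=\Theta(n+B)$, and we
charge those. Every update is charged at most once, which proves the work bounds.

Each batch consists of a constant number of steps of depth $O(\log(n+B))$. In integer
mode, only the combined calls to the randomized primitives have random depth, so their
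expectations add. Comparison mode uses no randomness and only compares coordinates.

An epoch has at most $n_0/2$ tombstones and at least $n_0/2$ live points. Every stored
point is in one small tree or one anchor. The space bound and readability follow from
Lemma~\ref{lem:reg} and Theorem~\ref{thm:merge}.
\end{proof}

The work in (b) is optimal for such a forest. Insert $n=2^j$ points $(x,\dots,x)$ in
batches of any sizes. The forest is then one tree, whose leaves list the values $x$ in
sorted order. This requires $\Omega(n\log n)$ comparisons. In particular, no
comparison-based algorithm can match (a) when $w=O(\log n)$.

\subsubsection{Data-Parallel Queries}
Queries only read the structure, so a batch of them can run in parallel. Because nodes
are readable, the \knn{} search of~\cite{bdl} runs on our trees with constant overhead
per visited node. It keeps its worst-case bound of $O(n)$ work per query for constant
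$k$.

Reporting the $z$ live points in a box takes $O(n^{1-1/d}+z)$ work. The search visits
$O(2^{j-j/d})$ cells on the boundary of the box in slot $j$, and these counts form a
geometric sum. Below a cell inside the box, shortcuts lead only to live leaves and to
nodes with two nonempty children, so the work there is linear in the output.

\section{Conclusion}

In fixed dimension, a logarithmic forest of exact median \kdtree s on $O(\log n)$-bit
points can be maintained with $O(\log^{2/3}n\log\log n)$ expected amortized work per
update and logarithmic expected depth per batch. For real coordinates, the same
structure attains the optimal logarithmic amortized work deterministically. The
exponent $2/3$ balances the $\lambda/L$ registrations of a point against its $\lambda$
packed merges, each of cost $L^2/\lambda$. We leave open whether the exponent can be
lowered, whether the work bound can be made worst-case, and whether it extends to
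data-dependent choices of the cutting axis.

\end{document}
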